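\documentclass{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Geometric Drift of Coordinate Descent\\ in the Pursuit of Non-Unique Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying alternating-current optimal power flow (ACOPF) can be tracked by coordinate descent, with a bound on the error in cost under the Polyak--{\L}ojasiewicz inequality. This inequality allows a continuum of optima. We ask which of them is followed, and whether the algorithm comes back when the data complete a daily cycle. As the sampling period shrinks, the iterates approach a deterministic trajectory, which depends on the rule that selects the coordinates. Under independent sampling, one day acts on the optima of a convex problem as a rigid motion. No other rule in a broad ergodic class has this property for all block sizes. Under any other rule, including cyclic and reshuffled sweeps, the time-one map of an arbitrary compactly supported flow is the daily map of some convex problem. At every small sampling period, such sweeps can diverge on convex quadratics with a common minimizer, and cyclic sweeps can be chaotic on a convex problem in three variables. For ACOPF with independent sampling, the voltages come back rotated by a Berry phase.
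\end{abstract}

\begin{IEEEkeywords}
Coordinate descent, time-varying optimization, geometric phase, power system analysis computing
\end{IEEEkeywords}

\section{Introduction}

Demand and solar generation go through similar cycles every day, and an on-line solver has to follow these cycles for months without a restart. Liu, Bellon, Simonetto, Tak\'a\v{c}, and Mare\v{c}ek \cite{liu} track the ACOPF by randomized coordinate descent on an augmented Lagrangian. They bound the expected error in cost under a Polyak--{\L}ojasiewicz (PL) inequality \cite{karimi}, and they value this condition partly because it admits non-unique optima. Such optima do occur. Units with equal linear costs can share a demand in many ways, and the Lagrangian of \cite{liu} is unchanged when all the voltage phasors rotate together. A bound on the cost does not say which optimum is delivered.

The same is true of other bounds on cost, regret, or stationarity \cite{lin,kim,kamijima,hallak}, including those of \cite{lin} for random and deterministic coordinate rules. Distance bounds such as \cite{tang} concern a locally unique solution. The theory of slowly driven gradient flows \cite{ar,ars} gives subsequential limits and an energy balance. For static problems, coordinate rules are usually compared by their rates: a cyclic order can lose a factor quadratic in the dimension \cite{sunye}, and reshuffling repairs the standard bad example \cite{leewright}.

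In this article, we determine the optimum that is followed, and we find that the selection rules differ qualitatively. First, the iterates converge to the solution of an explicit differential equation as the sampling period tends to zero (Theorem~\ref{th:limit}). A closed cycle of the data thus maps the optimal set to itself, and faster sampling does not make this \emph{daily map} trivial. Second, on convex problems the daily map is an isometry under independent sampling, whereas under every other rule it can be prescribed almost at will (Theorem~\ref{th:universal} and Corollary~\ref{co:char}). This dichotomy is our main result. Third, it leads to divergence and to chaos at a fixed sampling period (Section~\ref{sec:fixed}). Finally, we compute the daily map for the ACOPF Lagrangian, with its box constraints (Section~\ref{sec:acopf}).

\begin{remark}
Drift caused by a slow cycle is familiar as the geometric phase \cite{berry,landsberg}, and in pseudoinverse control of redundant robots \cite{klein}. The least-norm motion in Corollary~\ref{co:iid} is Moreau's sweeping process \cite{moreau}. Theorem~\ref{th:limit} is in the spirit of Katzenberger's reduction to a manifold of equilibria \cite{katz}. On a fixed singular quadratic, Gauss--Seidel methods are known to converge \cite{keller}, but not in general to the nearest solution \cite{mnr}. A drift along flat directions due to sampling without replacement has been studied for stochastic gradient descent \cite{beneventano}. Static convex problems on which block minimization fails to converge appear in \cite{bolte}. We are not aware of an earlier characterization of independent sampling, or a universality theorem, of the kind proved here.
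\end{remark}

\section{The Problem}

Split the coordinates of $\R^d$ into $q\ge2$ blocks, with coordinate projectors $E_1,\dots,E_q$. The objective $f_t(x)$ depends on time $t\in[0,1]$, and the unit of time is called a day. New data arrive with period $\tau$, where $1/\tau\in\mathbb N$, and a fixed number $M$ of steps is made between arrivals:
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\tfrac1L E_{i_k}\nabla f_{t_k}(x_k),\qquad t_k=\tau\lfloor k/M\rfloor .
\end{equation}
With scalar blocks, $M=1$, and independent uniform picks $i_k$, this is the update of \cite{liu} away from the bounds. Until Section~\ref{sec:acopf}, we rescale $f$ so that $L=1$.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is $C^3$ on a relatively open set $\cU\subset[0,1]\times\R^d$. On each time slice of $\cU$, it attains its minimum $f_t^*$, on a set $S_t$. Put $e_t=f_t-f_t^*$. For some $\sigma>0$ and all $i$, we have on $\cU$
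\[
\tfrac12|\nabla f_t|^2\ge\sigma e_t,\qquad E_i\nabla^2f_t\,E_i\preceq I .
\]
\end{assumption}

We write $\cS=\{(t,x):x\in S_t\}$. At points of $\cS$, we put
\[
H=\nabla^2f_t(x),\qquad b=\partial_t\nabla f_t(x).
\]

\begin{assumption}[Selection rule]\label{as:rule}
The law of $(i_k)_{k\ge0}$ does not depend on the problem or on $\tau$. It is stationary and ergodic under the shift by $M$. There are $N$ and $\alpha>0$ such that, given any past, the next $N$ picks contain every block with probability at least $\alpha$.
\end{assumption}

Assumption~\ref{as:rule} is in force throughout. Block $i$ then has a deterministic long-run frequency $p_i>0$. Put
\[
D=\textstyle\sum_i p_iE_i,\qquad |u|_D^2=u^TD^{-1}u .
\]
The terms $D$-orthogonal and $D$-isometry refer to this norm. The rule is \emph{independent to order $h$} if $i_0,\dots,i_{h-1}$ are independent with common law $p$. It is \emph{independent} if this holds for all $h$. The letters $c,C$ denote positive constants that do not depend on $\tau$.

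\subsection{A Perspective on the Problem}

Let two units share a demand $y(t)$, with a time-varying weight $s(t)\in(0,1]$ on the mismatch:
\[
f_t(x)=\tfrac12 s(t)\,\big(x^{(1)}+x^{(2)}-y(t)\big)^2 .
\]
Update them alternately, beginning with the first after each arrival. Every step removes a fraction $s$ of the mismatch. Of a small increment in demand, the first unit therefore takes the share
\[
s+s(1-s)^2+s(1-s)^4+\dots=1/(2-s).
\]
Suppose that the demand rises by one while $s=1/2$, and falls back while $s=1/4$. As $\tau\to0$, the first unit gains $2/3-4/7=2/21$ every day, although the error in cost tends to zero. If a fair coin selects the unit, the expected share is $1/2$ for every $s$, and this drift disappears.

\section{Selection Rules: An Inventory of Behaviors}

\emph{Cyclic sweeps} repeat one permutation of the blocks. \emph{Reshuffled sweeps} draw a new uniform permutation each time. Both satisfy Assumption~\ref{as:rule} if $q$ divides $M$. For other $M$, they satisfy it when the starting position within a sweep is uniform among the multiples of $M$ modulo $q$. In all these cases $\Pr(i_0=i_1)<1/q$, so neither rule is independent to order two. A stationary, irreducible, aperiodic \emph{Markov chain} also satisfies the assumption, and it is independent to order two only if it is independent.

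Table~\ref{tab} summarizes what we prove about these rules.

\begin{table}[t]
\centering
\caption{Daily maps of periodic convex problems}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Rule} & \textbf{Block size} & \textbf{Daily map}\\
\midrule
Independent & any & $D$-isometry\\
Cyclic or reshuffled & any & any flow on $\R^{d-1}$\\
Markov, not independent & any & any flow on $\R^{d-1}$\\
Not independent to order $2m$ & $\ge m$ & any flow on $\R^{d-m}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Limit Trajectory}

We first record the geometry of the optimal sets. For fixed $t$, the next lemma is the known implication from PL to the Morse--Bott property \cite{rebjock}.

\begin{lemma}\label{le:geom}
Let Assumption~\ref{as:f} hold.

(a) Near a compact subset of $\cS$, the quantities $\dist(x,S_t)$, $|\nabla f_t(x)|$, and $\sqrt{e_t(x)}$ are within constant factors of one another. For $t'$ near $t$,
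\begin{equation}\label{eq:switch}
\sqrt{e_{t'}(x)}\le\sqrt{e_t(x)}+C|t'-t| .
\end{equation}

(b) The set $\cS$ is a $C^2$ manifold with tangent space $\{(\dot t,\dot x):b\dot t+H\dot x=0\}$. Locally on $\cS$, we have $H=B^TB$ and $b=B^T\beta$, where $B$ has full row rank and $B,\beta$ are Lipschitz.
\end{lemma}

\begin{proof}
(a) We have $\sqrt{e_t}\le C|\nabla f_t|\le C\dist(x,S_t)$. Along the gradient flow of $f_t$, the PL inequality makes $\sqrt{e_t}$ decrease by at least $\sqrt{\sigma/2}$ per unit length. A flow line starting near the compact set thus stays in $\cU$ and converges to a point of $S_t$, which gives $\dist(x,S_t)\le C\sqrt{e_t}$. If $\bar x\in S_{t'}$ is nearest to $x$, then
\begin{align*}
e_{t'}(x)&\le f_t(x)-f_t(\bar x)+C|t'-t|\,|x-\bar x|\\
&\le e_t(x)+C|t'-t|\sqrt{e_{t'}(x)},
\end{align*}
and \eqref{eq:switch} follows.

(b) We have $H\succeq0$. The PL inequality along an eigenvector shows that each nonzero eigenvalue is at least $\sigma$, so the rank is locally constant on $\cS$. Let the columns of $Q$ be a basis of $\range H$ at one point. At nearby points of $\cS$,
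\begin{equation}\label{eq:factor}
H=B^TB,\qquad B=(Q^THQ)^{-1/2}Q^TH .
\end{equation}
Since $Q^TH$ is onto, the equation $Q^T\nabla f=0$ locally defines a $C^2$ manifold. It contains $\cS$ and has tangent vectors with $\dot t=1$. Let $(t,x)$ lie on it, and let $\bar x\in S_t$ be nearest to $x$. Expansion at $\bar x$ gives $Q^TH(x-\bar x)=O(|x-\bar x|^2)$. By \eqref{eq:factor}, $\nabla f_t(x)=O(|x-\bar x|^2)$, so $x=\bar x$ by (a). The manifold therefore coincides locally with $\cS$. Differentiating $\nabla f=0$ along it gives $b\in\range H$ and, by counting dimensions, the tangent space. Take $\beta=(BB^T)^{-1}Bb$.
\end{proof}

For $B$ of full row rank with all $\|BE_i\|\le1$, and $s\in(0,1]$, define
\[
A_i=BE_iB^T,\quad \Pi_h=(I-sA_{i_{h-1}})\cdots(I-sA_{i_0}).
\]
This product acts on the residual when \eqref{eq:alg} is applied to $\frac s2|Bx-y|^2$.

\begin{lemma}\label{le:prod}
Uniformly over $s\in(0,1]$ and compact sets of such matrices $B$, we have $\Ex\|\Pi_h\|^2\le Ce^{-csh}$. For $s=1$,
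\[
\Ex\|\Pi_h(B)-\Pi_h(B')\|\le Ce^{-ch}\|B-B'\| .
\]
The same bounds hold for products beginning at any step, conditionally on the earlier picks.
\end{lemma}

\begin{proof}
Let $r_h=\Pi_hr_0$ and $\delta_h=|E_{i_h}B^Tr_h|$. Since $0\preceq sA_i\preceq I$,
\[
|r_{h+1}|^2\le|r_h|^2-s\delta_h^2,\qquad |r_{h+1}-r_h|\le\delta_h .
\]
Call a window of $N$ picks \emph{complete} if it contains every block. If the first window is complete, then $c|r_0|\le|B^Tr_0|\le C\sum_{h<N}\delta_h$. Hence the product over a complete window has norm at most $1-cs$, and every other factor has norm at most one. Conditioning window by window gives the first bound. For the second, replace the factors one at a time. In each of the resulting $h$ terms, at most one window loses its contraction.
\end{proof}

Put $P_{k,j}=(I-HE_{i_{k-1}})\cdots(I-HE_{i_j})$, with $P_{j,j}=I$. For $b\in\range H$, define
\begin{equation}\label{eq:Gamma}
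\Gamma(H)b=\sum_{h\ge0}\Ex\,[E_{i_h}P_{h,0}\,b].
\end{equation}
We have $P_{h,0}B^T=B^T\Pi_h$ with $s=1$. By the two lemmas, the series converges geometrically and is locally Lipschitz on $\cS$. Telescoping gives $H\Gamma(H)b=b$. Consequently,
\begin{equation}\label{eq:ode}
\dot\gamma=-\Gamma(H)\,b,\qquad\gamma(t)\in S_t,
\end{equation}
is a differential equation on $\cS$ with unique local solutions. They exist for the whole day if, for example, $\cS$ is compact.

\begin{theorem}\label{th:limit}
Let Assumption~\ref{as:f} hold, and let $\gamma$ solve \eqref{eq:ode} on $[0,1]$. As $\tau\to0$ and $x_0\to\gamma(0)$,
\[
\max_{k\le M/\tau}|x_k-\gamma(t_k)|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Let $\zeta$ be the first $k$ for which $|x_k-\gamma(t_k)|$ exceeds a small fixed radius. We choose the radius so that Lemma~\ref{le:geom} applies along all steps starting before $\zeta$. Write $g_k=\nabla f_{t_k}(x_k)$ and $e_k=e_{t_k}(x_k)$.

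\emph{The lag.} Step $j$ decreases $f_{t_j}$ by at least $\frac12|x_{j+1}-x_j|^2$. If the window starting at $k$ is complete, then
\[
|g_k|\le C\Big(\tau+\sum_{k\le j<k+N}|x_{j+1}-x_j|\Big).
\]
Let $\chi$ be the indicator of completeness. The PL inequality and \eqref{eq:switch} give, on the event $k+N<\zeta$,
\[
e_{k+N}\le(1-c\chi)e_k+C\tau\sqrt{e_k}+C\tau^2 .
\]
Take conditional expectations, absorb the middle term by Young's inequality, and iterate. This yields
\begin{equation}\label{eq:lag}
\Ex[e_k\one_{k<\zeta}]\le C\eps_k^2,\qquad \eps_k=\tau+e^{-ck}\sqrt{e_0}.
\end{equation}
Over the day, $\sum\eps_k\le C$ and $\sum\eps_k^2\to0$.

\emph{Linearization.} Fix an integer $R$. Constants that depend on $R$ carry it as a subscript. For $R\le k<\zeta$, put $a=k-R$. Let $\bar x\in S_{t_a}$ be nearest to $x_a$, and evaluate $H,b$ at $(t_a,\bar x)$. For $a\le j\le k$,
\[
g_j=H(x_j-\bar x)+(t_j-t_a)b+O_R(e_a+\tau^2).
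\]
Thus $g_{j+1}=(I-HE_{i_j})g_j+(t_{j+1}-t_j)b$ up to the same error, and
\[
g_k=P_{k,a}H(x_a-\bar x)+\tau\!\!\sum_{\substack{a<j\le k\\ M\mid j}}\!\!P_{k,j}b+O_R(e_a+\tau^2).
\]
Let $\hat g_k$ be the sum displayed here, but with $H,b$ in its $j$th term evaluated at $(t_j,\gamma(t_j))$. Put
\[
u_k=\Ex\max_{j\le\min(k,\zeta)}|x_j-\gamma(t_j)| .
\]
We have $|\bar x-\gamma(t_j)|\le2|x_a-\gamma(t_a)|+C_R\tau$. Apply Lemma~\ref{le:prod} conditionally on the picks before step $a$. Its Lipschitz constants are summable, so
\begin{equation}\label{eq:lin}
\Ex\big[|g_k-\tau\hat g_k|\one_{k<\zeta}\big]\le Ce^{-cR}\eps_a+C\tau u_a+C_R\eps_a^2 .
\end{equation}

\emph{Averaging.} Group the terms of $\tau\sum_{R\le k<l}E_{i_k}\hat g_k$ by the arrival $j=\nu M$. Up to $O_R(\tau)$, the result is
\[
\tau\sum_{\nu<l/M}\Psi(\nu\tau;i_{\nu M},\dots,i_{\nu M+R-1}),
\]
where $\Psi(t;i_0,\dots,i_{R-1})=\sum_{h<R}E_{i_h}P_{h,0}b$ is evaluated at $(t,\gamma(t))$. For each of the finitely many words of length $R$, the function $\Psi$ is continuous in $t$. Approximate it by step functions and apply Birkhoff's theorem. The sum then differs from $\int_0^{t_l}\Ex\Psi\,dt$ by a quantity tending to zero uniformly in $l$, almost surely and in mean. By \eqref{eq:Gamma}, $\Ex\Psi=-\dot\gamma+O(e^{-cR})$.

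Now $x_l=x_0-\sum_{k<l}E_{i_k}g_k$, and the first $R$ steps contribute $o(1)$. Together with \eqref{eq:lin}, this gives, for fixed $R$,
\[
u_l\le Ce^{-cR}+o(1)+C\tau\sum_{k<l}u_k .
\]
Gronwall's inequality yields $\limsup u_{M/\tau}\le Ce^{-cR}$. Since $R$ is arbitrary, $u_{M/\tau}\to0$. In particular, $\Pr(\zeta\le M/\tau)\to0$.
\end{proof}

For $1$-periodic data, the \emph{daily map} sends $\gamma(0)$ to $\gamma(1)$. The theorem applies equally to any fixed number of days. Since \eqref{eq:ode} is linear in $b$, the daily map does not depend on the speed at which the cycle is traversed, and reversing the cycle inverts the map. The equation involves only the law of the picks. In particular, making more full sweeps per arrival does not change it.

\begin{corollary}\label{co:iid}
Under an independent rule, $\dot\gamma$ is the velocity of least $D$-norm that keeps $\gamma(t)$ in $S_t$. The limit therefore depends on the objective only through its optimal sets. If all $f_t$ are convex on a convex set containing two limit trajectories, then the $D$-distance between these is constant.
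\end{corollary}

\begin{proof}
Independence gives $\Gamma(H)b=D\sum_h\Ex P_{h,0}b\in D\range H$. This space is the $D$-orthogonal complement of $\ker H$, which proves the first claim. In the convex case, the segment from $\gamma_1(t)$ to $\gamma_2(t)$ consists of minimizers. Its direction lies in $\ker H$ at both ends, so it is $D$-orthogonal to both velocities.
\end{proof}

\section{Dependent Rules and Arbitrary Daily Maps}

We now consider weighted least-squares problems
\begin{equation}\label{eq:ls}
f_t(x)=\tfrac12 s(t,x)\,|B(t)x-y(t)|^2 .
\end{equation}
On $\cS$, we have $H=sB^TB$ and $b=sB^T(\dot Bx-\dot y)$. Equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:K}
\dot\gamma=K_s(\dot y-\dot B\gamma),\qquad K_s=s\sum_{h\ge0}\Ex[E_{i_h}B^T\Pi_h],
\end{equation}
where $s=s(t,\gamma)$ and $BK_s=I$. A change of the weight alone causes no motion. The question is whether $K_s$ depends on $s$.

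\begin{lemma}\label{le:small}
As $s\to0$, we have $K_s\to K_0:=DB^T(BDB^T)^{-1}$, uniformly on compact sets of matrices $B$ as in Lemma~\ref{le:prod}.
\end{lemma}

\begin{proof}
Fix a multiple $R$ of $M$, and let $sR\le1$. For $0\le j<R$, we have $\|\Pi_{aR+j}-\Pi_{aR}\|\le sR\|\Pi_{aR}\|$. The $L^2$ distance from $R^{-1}\sum_{j<R}E_{i_{aR+j}}$ to $D$ is a number $\eta_R$ independent of $a$, and $\eta_R\to0$ by the ergodic theorem. Lemma~\ref{le:prod} gives $sR\sum_a\|\Pi_{aR}\|_{L^2}\le C$. By the Cauchy--Schwarz inequality,
\[
K_s=DB^TG+O(\eta_R+sR),\qquad G=sR\textstyle\sum_a\Ex\Pi_{aR}.
\]
Multiplication by $B$ shows that $G=(BDB^T)^{-1}+O(\eta_R+sR)$. Let $s\to0$ and then $R\to\infty$.
\end{proof}

The next lemma recovers the law of the picks from $K_s$, viewed as a power series in non-commuting matrices. Its last step is the staircase argument from the theory of polynomial identities (cf.\ \cite{al}).

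\begin{lemma}\label{le:rigid}
Suppose that every block has at least $m$ coordinates and that the rule is not independent to order $2m$. There are $m\times d$ matrices $B$ of rank $m$, with arbitrarily small norm, for which $s\mapsto K_s$ is analytic and non-constant on $(0,1)$.
\end{lemma}

\begin{proof}
Given small $m\times m$ matrices $A_i\succ0$, let the $i$th block of columns of $B$ be $B_i=[A_i^{1/2}\ \ 0]$. For a word $w=w_1\dots w_h$, put $X_w=X_{w_h}\cdots X_{w_1}$ and $p_w=\prod_ap_{w_a}$. Let $\Pr(w)$ be the probability that the picks begin with $w$. The series
\[
G_i(X)=\sum_w\Pr(wi)\,X_w
\]
is holomorphic on the set where all $\|X_j\|<1$. The $i$th block of rows of $K_s$ is $sB_i^TG_i(I-sA_1,\dots,I-sA_q)$, so $K_s$ is analytic in $s\in(0,1]$.

Suppose that $K_s$ is constant for all sufficiently small $A_i\succ0$. Then $K_1=K_0$ by Lemma~\ref{le:small}. Since $B_i^T$ is injective,
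\[
G_i(X)=p_i\Big(I-\sum_jp_jX_j\Big)^{-1}
\]
on a nonempty open set of tuples of symmetric matrices. By analytic continuation, this holds for all symmetric tuples with $\|X_j\|<1$. Comparing homogeneous parts at $X=0$ gives
\begin{equation}\label{eq:PI}
\sum_{|w|=h}\big(\Pr(wi)-p_wp_i\big)X_w=0
\end{equation}
for all $h$ and all symmetric $X_1,\dots,X_q$.

For $h\le2m-1$, let $J_1,\dots,J_h$ be the first $h$ matrices in the list
\[
u_1u_1^T,\ \ u_1u_2^T+u_2u_1^T,\ \ u_2u_2^T,\ \ \dots,\ \ u_mu_m^T,
\]
where $u_1,\dots,u_m$ is the standard basis. They represent the loops and edges of a path, in order. A walk from the first vertex that uses each of them exactly once must use them in this order, because it cannot recross an edge. Hence $J_{\pi(h)}\cdots J_{\pi(1)}u_1$ is nonzero exactly when the permutation $\pi$ is the identity.

Fix a word $w$ of length $h$, and substitute $X_j=\sum_{a:w_a=j}z_aJ_a$ into \eqref{eq:PI}. Apply the result to $u_1$ and take the coefficient of $z_1\cdots z_h$. Only the word $w$ contributes, so $\Pr(wi)=p_wp_i$. Thus the rule is independent to order $2m$, a contradiction.
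\end{proof}

Any dependence of $K_s$ on $s$ can be amplified into arbitrary dynamics. The theorem below is reminiscent of controllability on diffeomorphism groups \cite{ac}. Here the controls are restricted by convexity.

\begin{theorem}\label{th:universal}
Suppose that every block has at least $m$ coordinates and that the rule is not independent to order $2m$. There is a subspace $Z\subset\R^d$ of dimension $d-m$ with the following property. Let $\Phi$ be the time-one map of a smooth time-dependent vector field on $Z$, supported in a ball $Z_0$. Then some smooth $1$-periodic problem satisfying Assumption~\ref{as:f} has $S_0=Z$ and daily map exactly $\Phi$. All its objectives are convex on one open ball containing the limit trajectories from $Z_0$.
\end{theorem}

\begin{proof}
Take $B$ from Lemma~\ref{le:rigid}, so small that $\|B\Omega\|<1$ for every linear $D$-isometry $\Omega$. Put $Z=\ker B$ and $n=d-m$. Choose $s_0\in(0,1)$ and $r\in\R^m$ with $\partial_sK_sr\ne0$ at $s_0$. For $z$ near zero, define
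\[
\kappa(z)=(K_s-K_{s_0})r,\qquad 1/s=1/s_0+z .
\]
Then $\kappa$ takes values in $Z$, $\kappa(0)=0$, and $v=\kappa'(0)\ne0$. Scale $r$ so that $|v|_D=1$.

We build cycles of the form \eqref{eq:ls} that start and end at $\frac{s_0}2|Bx|^2$. Between stages, we interpolate $1/s$ linearly with $B$ and $y$ fixed, which causes no motion. Stages can be concatenated smoothly by reparametrizing time.

\emph{Step 1: turning.} We find cycles of convex quadratics with linear daily maps $T_1=I,T_2,\dots,T_n$ such that the vectors $T_jv$ form a basis of $Z$. Orthogonality and length in this step refer to the $D$-norm.

Take unit vectors $\nu\perp Z$ and $w\in Z$ with $w\perp v$. Let $\Omega(t)$ be the path of isometries made of three successive quarter turns, which carry $\nu$ to $v$, then to $w$, and then back to $\nu$. For $a\in Z$, the velocity of $\Omega(t)a$ is parallel to $\Omega(t)\nu$, and hence normal to $\Omega(t)Z$. So $\Omega(t)a$ solves \eqref{eq:K} for $B(t)=B\Omega(t)^{-1}$ and $y=0$, with $K_0$ in place of $K_s$.

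The map $\Omega(1)$ preserves $Z$, fixes $Z^\perp$, and sends $v$ to $w$. In particular, $B(1)=B$. By Lemma~\ref{le:small}, traversing this cycle with a small constant weight gives an invertible linear map of $Z$ that sends $v$ arbitrarily close to $w$. Let $w$ range over an orthonormal basis of $v^\perp\cap Z$.

\emph{Step 2: shearing.} Let $\phi:Z\to\R$ be smooth with compact support. For small $\eps>0$, either sign, and $u\in[0,1]$, the map
\[
\psi_u(a)=a\pm u\,\kappa(\eps\phi(a))
\]
is a diffeomorphism of $Z$. Put $\pi x=x-K_{s_0}Bx\in Z$, and traverse the objectives
\begin{equation}\label{eq:shear}
\frac{|Bx\mp ur|^2}{2\big(1/s_0+\eps\,\phi(\psi_u^{-1}(\pi x))\big)},\qquad 0\le u\le1 .
\end{equation}
Along the curve $\gamma(u)=\psi_u(a)\pm uK_{s_0}r$, the residual vanishes and the weight satisfies $1/s=1/s_0+\eps\phi(a)$. Its velocity is $\pm K_sr$, so it solves \eqref{eq:K}. Now return $u$ to zero with the constant weight $s_0$. The daily map of the resulting cycle is $\psi_1$.

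The function $|\rho|^2/z$ is jointly convex and non-increasing in $z>0$. Thus \eqref{eq:shear}, and the interpolations before and after it, are convex on any ball $\mathcal B$ such that $\phi\circ\psi_u^{-1}$ is concave on $\pi\mathcal B$ for all $u$.

Conjugating by the cycles of Step 1, with $\phi\circ T_j$ in place of $\phi$, realizes the moves
\begin{equation}\label{eq:move}
a\longmapsto a\pm T_j\kappa(\eps\phi(a)).
\end{equation}
The maps $\psi_u$ and \eqref{eq:move}, and their inverses, are within $O(\eps)$ of the identity in $C^2$. The cycle is therefore convex on $\mathcal B$ if $\nabla^2\phi\preceq-I$ on the unit neighborhood of $T_j\pi\mathcal B$ and $\eps$ is small. The threshold for $\eps$ is uniform over $C^2$-bounded sets of functions $\phi$.

\emph{Step 3: assembling.} Take $1/\eps\in\mathbb N$. Cutting the flow into short intervals writes $\Phi$ as a composition of $1/\eps$ maps $a\mapsto a+\eps F(a)$. The functions $F$ are supported in $Z_0$ and bounded in $C^2$, uniformly in $\eps$. We realize each of these maps by a round of $2n$ moves.

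A trajectory from $Z_0$ starts every round in $Z_0$, and for small $\eps$ it starts every move within unit distance of $Z_0$. It thus stays in an open ball $\mathcal B$ that can be fixed in advance. Let $Z_1\subset Z$ be a ball containing the $2$-neighborhoods of all the sets $T_j\pi\mathcal B$. Let $\phi_0$ be smooth, compactly supported, and equal to $-\lambda|a|^2$ on $Z_1$.

By Step 1, $\Xi(z_1,\dots,z_n)=\sum_jT_j\kappa(z_j)$ is a local diffeomorphism at zero. With $\one=(1,\dots,1)$, define
\[
(\phi_1,\dots,\phi_n)=\eps^{-1}\,\Xi^{-1}\big(\Xi(\eps\phi_0\one)+\eps F\big).
\]
These functions have compact support, and in $C^2$ they equal $\phi_0\one+\Xi'(0)^{-1}F+O(\eps)$. Choose $\lambda$ large and then $\eps$ small, so that $\nabla^2\phi_j\preceq-2I$ on $Z_1$ for $0\le j\le n$. By construction,
\[
\eps F(a)=\sum_{j=1}^nT_j\kappa(\eps\phi_j(a))-\sum_{j=1}^nT_j\kappa(\eps\phi_0(a)).
\]
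Add these $2n$ displacements one at a time. If $\Theta$ is the composition of the moves already made in the round, use \eqref{eq:move} with $\phi_j\circ\Theta^{-1}$ or $\phi_0\circ\Theta^{-1}$. Since $\Theta$ is within $O(\eps)$ of the identity in $C^2$, these functions meet the concavity requirement of Step 2. The round realizes $a+\eps F(a)$ exactly.

It remains to check Assumption~\ref{as:f}. The PL inequality is immediate in the quadratic stages. In the others, the weight depends on $x$ only through $\pi x$. With $\rho=Bx-y$, this gives $\langle\nabla f,K_{s_0}\rho\rangle=s|\rho|^2$, and PL follows. Finally, $\|H\|<1$ on $\cS$, so the Hessian bound holds on a neighborhood $\cU$ of $\cS$.
\end{proof}

\begin{corollary}\label{co:char}
For a rule satisfying Assumption~\ref{as:rule}, the following are equivalent.
\begin{enumerate}
\item The rule is independent.
\item For all block sizes, limit trajectories depend on the objective only through its optimal sets.
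\item For all block sizes, the daily map preserves $D$-distances between trajectories that stay in a ball on which the objectives are convex.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{co:iid} shows that 1) implies 2) and 3). A rule that is not independent fails to be so to some order $2m$. For blocks of size $m$, Lemma~\ref{le:rigid} then contradicts 2), and Theorem~\ref{th:universal} contradicts 3).
\end{proof}

\begin{remark}
One cannot fix the block sizes in this equivalence. By \cite{al}, the standard polynomial of degree $2d$, evaluated at $X_1X_2,X_1^2X_2,\dots,X_1^{2d}X_2$, vanishes on $d\times d$ matrices. Write this nonzero homogeneous polynomial as $\sum_wc_wX_w$, and let $M$ be its degree. In each sampling period, independently draw the word $w$ with probability $q^{-M}+\eps c_w$, where $\eps>0$ is small. This rule is not independent. However, the expected product of the matrices $I-E_iH$ over a period is the same as for uniform independent picks. Its powers converge to $I-\Gamma(H)H$, so the two rules have the same limit trajectories in $\R^d$.
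\end{remark}

\section{Divergence and Chaos at a Fixed Sampling Period}
\label{sec:fixed}

We now fix $\tau$ and let the number of days grow. The first result covers cyclic and reshuffled sweeps with $q\mid M$, for every $d\ge2$.

\begin{theorem}\label{th:diverge}
Let the rule satisfy the hypotheses of Theorem~\ref{th:universal}, and let its picks in different sampling periods be independent. There are $\lambda>1$ and a smooth $1$-periodic family of convex quadratic forms, satisfying Assumption~\ref{as:f} on all of $\R^d$, with the following property. For every sufficiently small $\tau$ and almost every $x_0$,
\[
\liminf_{j\to\infty}\lambda^{-j}|\Ex x_{jM/\tau}|>0,\quad
\limsup_{k\to\infty}\Ex e_{t_k}(x_k)=\infty .
\]
On the same problem, under an independent rule, $\Ex|x_k|_D^2$ is non-increasing for every $\tau$.
\end{theorem}

\begin{proof}
Take $B$ from Lemma~\ref{le:rigid} with $\|B\|<1$, and put $Z=\ker B$. Choose $s_1,s_2\in(0,1)$ and $r$ with $v=(K_{s_2}-K_{s_1})r\ne0$. Then $v\in Z$. In \eqref{eq:ls}, set $y=0$, move linearly from $B$ to $B+\eps rv^T$ with weight $s_1$, and return with weight $s_2$. By \eqref{eq:K}, the daily map on $Z$ is
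\[
\Phi=I+\eps vv^T+O(\eps^2).
\]
For small $\eps$, its trace exceeds $\dim Z$, so its spectral radius exceeds some $\lambda>1$.

Write the objective as $\frac12|\hat B(t)x|^2$, and put $\rho_k=\hat B(t_k)x_k$. The contraction over complete windows gives, in $L^2$ norms,
\begin{align*}
\|\rho_{k+N}\|&\le(1-c)\|\rho_k\|+C\tau\|x_k\|,\\
\|x_{k+N}\|&\le(1+C\tau)\|x_k\|+C\|\rho_k\| .
\end{align*}
For large $C'$, the quantity $\|x_k\|+C'\|\rho_k\|$ grows by a factor of at most $1+O(\tau)$ per window. Hence $\|x_{M/\tau}\|\le C|x_0|$.

Define $W_\tau$ by $\Ex x_{M/\tau}=W_\tau x_0$. These matrices are bounded. By Theorem~\ref{th:limit} and uniform integrability, each of their limit points agrees with $\Phi$ on $Z$. So $W_\tau$ has an eigenvalue of modulus greater than $\lambda$ when $\tau$ is small. Independence of the periods gives $\Ex x_{jM/\tau}=W_\tau^jx_0$. The growth claim follows whenever $x_0$ is not annihilated by a corresponding left eigenvector. Since $|x_{k+1}-x_k|^2\le2e_{t_k}(x_k)$, a bounded expected error would allow only linear growth.

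For an independent rule, use $0\preceq H\preceq I$:
\[
\Ex|x-E_iHx|_D^2=|x|_D^2-2x^THx+|Hx|^2\le|x|_D^2 .\qedhere
\]
\end{proof}

Tracking bounds such as that of \cite{liu} assume that the iterates stay in a ball. For sweeps, Theorem~\ref{th:diverge} shows that convexity, a common minimizer, and arbitrarily slow variation together do not ensure this.

\begin{theorem}\label{th:chaos}
Consider cyclic coordinate descent in $\R^3$ with $3\mid M$. There are a problem as in Theorem~\ref{th:universal} and disjoint compact sets $\mathcal Q_0,\mathcal Q_1$ with the following property. For every sufficiently small $\tau$ and every binary sequence $(\omega_j)_{j\ge0}$, some initial point satisfies $x_{jM/\tau}\in\mathcal Q_{\omega_j}$ for all $j$. Its iterates stay in the ball on which the objectives are convex.
\end{theorem}

\begin{proof}
We use the crossing argument for topological horseshoes \cite{ky}. Choose coordinates $(a_1,a_2,a_3)$ with $Z=\{a_3=0\}$. Let $\Phi$ be a horseshoe obtained by stretching and folding the square $[-1,1]^2$ with a compactly supported flow. Thus there are disjoint closed intervals $I_0,I_1\subset[-1,1]$ such that $\Phi$ maps each rectangle $I_j\times[-1,1]$ into $\{|a_2|<1\}$, one of its vertical sides into $\{a_1<-1\}$, and the other into $\{a_1>1\}$. Realize $\Phi$ by Theorem~\ref{th:universal}, and put
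\[
\mathcal Q_j=I_j\times[-1,1]\times[-\delta,\delta].
\]
The algorithm is deterministic, and its one-day map $\Phi_\tau$ is continuous. By Theorem~\ref{th:limit} and compactness, the strict inequalities above hold for $\Phi_\tau$ on these boxes when $\delta$ and $\tau$ are small, and the intermediate iterates stay in the ball of convexity. By \eqref{eq:lag}, the images also satisfy $|a_3|<\delta$ for all sufficiently small $\tau$.

Call a path in $[-1,1]^2\times[-\delta,\delta]$ \emph{crossing} if it joins the faces $a_1=\pm1$. For either $j$, every crossing path has a subpath in $\mathcal Q_j$ whose image under $\Phi_\tau$ is crossing. Following $\omega$ produces nested compact subpaths of an initial crossing path. Any point in their intersection has the required itinerary.
\end{proof}

\section{One Case Elaborated: the Phase of the ACOPF}
\label{sec:acopf}

We return to the augmented Lagrangian $\cL_t(\xi)$ of \cite[Section IV]{liu}. Write $\xi=(V,w)$. The real and imaginary parts of the voltage vector $V$ are unconstrained, and the auxiliary variables $w$ lie in a box, which we take to be fixed. In \cite{liu}, the multipliers are also listed among the coordinates. Since $\cL_t$ is affine in them, we instead treat them, like the loads, as prescribed smooth functions of time.

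Each step draws a real coordinate uniformly and independently, makes the update \eqref{eq:alg}, and projects onto the box. Here $L$ bounds the coordinate-wise curvature. The Lagrangian has no reference-angle term. It depends on $V$ only through injections and voltage magnitudes, so
\begin{equation}\label{eq:sym}
\cL_t(e^{\jj\theta}V,w)=\cL_t(V,w).
\end{equation}

\begin{assumption}\label{as:opf}
There is a Lipschitz path $(U(t),w(t))$ with $U(t)\ne0$. The circle $S_t=\{(e^{\jj\theta}U(t),w(t)):\theta\in\R\}$ is the set of minimizers of $\cL_t$ among feasible points within a fixed distance of $S_t$. On this neighborhood, the gap $e_t=\cL_t-\cL_t^*$ satisfies the proximal PL inequality
\[
-L\min_{\xi'}\Big[\langle\nabla\cL_t(\xi),\xi'-\xi\rangle+\tfrac L2|\xi'-\xi|^2\Big]\ge\sigma e_t(\xi),
\]
where $\xi'$ ranges over all feasible points.
\end{assumption}

The active bounds may change during the day.

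\begin{theorem}\label{th:berry}
Let Assumption~\ref{as:opf} hold, and start at $(U(0),w(0))$. Then $\max_{k\le M/\tau}|V_k-e^{\jj\vartheta(t_k)}U(t_k)|$ is $O(\sqrt\tau)$ in probability, where
\begin{equation}\label{eq:berry}
\vartheta(t)=-\int_0^t\frac{\Im(U^*\dot U)}{|U|^2}\,dt' .
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{karimi,liu}, one step for fixed $t$ satisfies
\[
\Ex e_t(\xi^+)\le\Big(1-\frac\sigma{dL}\Big)e_t(\xi),\qquad|\xi^+-\xi|^2\le\frac2Le_t(\xi).
\]
Repeating the best coordinate step reaches $S_t$, in the limit, along a path of length at most $C\sqrt{e_t(\xi)}$. Hence $\dist(\xi,S_t)\le C\sqrt{e_t(\xi)}$ near $S_t$. Since the box is fixed, the proof of \eqref{eq:switch} applies. Let $\zeta$ be the first exit from a small tube around the circles. These estimates give $\Ex[e_k\one_{k\le\zeta}]\le C\tau^2$, and therefore $\Pr(\zeta\le M/\tau)\le C\tau$.

Put $u=e^{\jj\vartheta}U$, so that $\Im(u^*\dot u)=0$. Let $\varphi_k=\arg(u(t_k)^*V_k)$, with $\varphi_0=0$ and small increments. Then $V_k=e^{\jj\varphi_k}u(t_k)+O(\sqrt{e_k})$. Writing $\Delta$ for a one-step increment, we obtain for $k<\zeta$
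\begin{align*}
\Delta\varphi&=\Im\frac{u^*\Delta V+(\Delta u)^*V_k}{u^*V_k}+O(e_k+\tau^2)\\
&=\frac{\Im(V_k^*\Delta V)}{|V_k|^2}+\frac{\Im((\Delta u)^*u)}{|u|^2}+O(e_k+\tau^2).
\end{align*}
The second term is $O(\tau^2)$, because $u$ is Lipschitz and $\Im(u^*\dot u)=0$. The voltages are not projected, so the conditional mean of $\Delta V$ is $-\nabla_V\cL_t/(dL)$. By \eqref{eq:sym}, this vector is orthogonal to $\jj V_k$. The first term is thus a martingale difference, with second moment $O(\tau^2)$. Doob's inequality gives $\Ex\max_{k\le\min(\zeta,M/\tau)}|\varphi_k|\le C\sqrt\tau$. The same bound holds for $\max\sqrt{e_k}\le(\sum e_k)^{1/2}$, and the claim follows.
\end{proof}

For a closed path $U$, the angle $\vartheta(1)$ is its Berry phase \cite{berry}. It is nonzero already for two buses.

Join a generator at bus 1 to a load $P+\jj Q$ at bus 2 by a line of impedance $\jj$. Take voltage limits $0.9$ and $1$, ample generator ratings, and the cost $P_1^2+Q_1^2$. Let $z(t)$ be a smooth simple closed curve in the region
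\[
\{z\in\mathbb C:\ |z|>0.9,\ \Im z<0,\ \Re z>|z|^2\},
\]
and set $P=-\Im z$ and $Q=\Re z-|z|^2$. Then $U=(1,z)$ solves the power flow.

We check Assumption~\ref{as:opf}. The Jacobian of the load equations in $V_2$ has determinant $\pm(1-2\Re z)\ne0$. On the slice $\Im V_1=0$, nearby solutions are therefore parametrized by the auxiliary variable $h=|V_1|^2$. Their cost is $P^2+(Q+\ell)^2$, where the squared line current is
\[
\ell=\tfrac12\Big(h-2Q-\sqrt{(h-2Q)^2-4(P^2+Q^2)}\Big).
\]
This cost has negative first and positive second derivative in $h$, so the bound $h=1$ is locally optimal. Prescribe the corresponding multipliers. The Hessian of the ordinary Lagrangian is then positive along the curve of solutions. For a large penalty parameter, $\cL_t$ is consequently strongly convex on the slice near the optimum, uniformly in $t$. This gives the proximal PL inequality on the slice, and \eqref{eq:sym} extends it around the circle.

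By \eqref{eq:berry} and Stokes' theorem,
\[
|\vartheta(1)|=2\iint\frac{dA}{(1+|z|^2)^2}>0,
\]
where the integral is over the region enclosed by the curve. At light load, this is about half the area enclosed by $(P,Q)$. As $\tau\to0$, the phasors advance by this angle every day. The flows are unaffected, but the confinement of the iterates to a small ball, assumed in \cite{liu}, has to be understood modulo rotation.

\section{Conclusions}

When optima are not unique, the order of the coordinate updates decides which of them an on-line solver delivers. Neither faster sampling nor additional sweeps remove this effect. Independent sampling moves the set-points as little as the data require in the limit, and it is the only rule in our class that does so for all block sizes. This is a reason to prefer it to the sweeps that are often favored for static problems.

Our general limit theorem concerns interior optima, fixed step sizes, and rules that do not look at the iterates. The divergent and chaotic examples are weighted least-squares problems, and we have not realized them as power networks. Such a realization, and the treatment of greedy rules and exact coordinate minimization, remain open.

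\end{document}
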